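# Descent and Divergence of Sampling-Based Optimization with a Self-Tuned Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed temperature, softmax sampling-based optimization is gradient descent on a smoothed objective. Many implementations, including the dual-annealing algorithm DIDA, instead compute the temperature from the sampled costs. We determine which such rules still descend. Among all continuous rules that ignore the units and origin of the cost, exactly one family does: hold the entropy of the weights constant. For every other rule, including the standard-deviation and effective-sample-size rules, we construct a real-analytic objective with quadratic growth on which the iterates escape to infinity *from every initial point*. This happens with infinitely many samples, and almost surely with any sufficiently large batch, for every smoothing schedule in a prescribed range. The construction is a Carnot cycle. The standard-deviation rule can also cycle on a smooth, strongly convex function of two variables. For the entropy rule, we prove descent on nonconvex objectives and a finite-sample linear rate under annealing on well-conditioned convex ones.

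## 1 Introduction

Sampling-based optimization (SBO) improves a candidate solution by drawing Gaussian perturbations of variance $t$, weighting them by $e^{-f/\lambda}$, and averaging. It needs no derivatives and parallelizes well, and it is a standard tool in robot control under the name MPPI. Yi et al. (2026) explain its behavior on nonconvex problems through one identity: the update is a gradient step on a smoothed objective $g$. They study how the convex region and the minimizer of $g$ vary with $t$. They then propose DIDA, which anneals $t$ and the temperature $\lambda$ together.

The identity treats $\lambda$ as a constant. The convergence theorem of Yi et al. uses a preset schedule $\lambda_m=\beta\sqrt{t_m}$, but their Algorithm 2 sets $\lambda_m$ to the standard deviation of the sampled costs. Such rules are popular because they free the user from knowing the scale of $f$. They also make the temperature depend on the iterate, so each step descends on a different landscape. This raises two questions:

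*Does SBO still descend on anything when it tunes its own temperature? Which rules preserve descent?*

**Contribution.** Our main result is a complete classification of continuous scale-free rules (Theorem 4.3). Either the rule holds the entropy of the weights constant, or there is an objective with quadratic growth on which it diverges from every starting point, including the global minimizer. The rule of DIDA is of the second kind, and so is the rule that fixes the effective sample size. We then show that convexity does not repair the rule of DIDA: it can cycle even when every smoothed landscape is strongly convex on the whole plane (Theorem 4.4). Finally, we analyze the entropy rule. It descends on an upper envelope of the landscapes $g$ (Theorem 4.5). With geometric annealing and polynomially many samples, it converges linearly to the exact minimizer of a well-conditioned convex function (Theorem 4.6).

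## 2 Related Work

**SBO at a prescribed temperature.** Besides Yi et al. (2026), recent analyses view the update as preconditioned gradient descent (Fazlyab et al., 2026), as expectation–maximization (J. Wang et al., 2026), or as a zeroth-order proximal step (Naldi et al., 2026). Fiedler and Borghi (2026) prove semi-global convergence and finite-sample bounds. These analyses rest on the smoothed objective at a given temperature. We ask whether a potential survives when the temperature is fed back from the samples.

**Adaptive temperatures.** The standard-deviation rule is also used by Zhang et al. (2026). Effective-sample-size targets appear in Carrillo et al. (2022) and Çiçek et al. (2026). S. Wang et al. (2026) use the weight entropy to set the speed of a monotone cooling schedule.

The constant-entropy rule is that of relative entropy policy search (Peters et al., 2010). Its dual value is the optimistic version of the entropic value-at-risk (Ahmadi-Javid, 2012). The closest earlier work is Nass et al. (2019), who identify its update direction with a risk-sensitive gradient at the current temperature. Our descent proof adapts the usual expectation–maximization argument, and our convex bound parallels the finite termination of the ball-proximal method (Gruntkowska et al., 2025). The main novelty is the converse: no other scale-free rule descends.

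**Updates that are not gradients.** Nonconservative updates are known for discounted policy gradients (Nota and Thomas, 2020), length-normalized policy updates (Schwab, 2026), and low-rank evolution strategies (Kaya and Hashemi, 2026). In physics, a position-dependent temperature can drive a steady current of Brownian particles (Büttiker, 1987). We borrow the Carnot cycle from thermodynamics, but the effect here needs no noise and holds for exact Gaussian expectations.

## 3 Problem Formulation and Preliminaries

We minimize $f:\mathbb R^d\to[0,\infty)$. For a random cost $\xi\ge0$ with finite variance and a temperature $\lambda>0$, define

$$
w=\frac{e^{-\xi/\lambda}}{\mathbb E e^{-\xi/\lambda}},\qquad U=\mathbb E[w\xi],\qquad S(\xi,\lambda)=\mathbb E[w\log w].
$$

We call $S$ the *entropy* of the weights. It is their relative entropy with respect to uniform weighting. A *temperature rule* is a measurable map $\Lambda$ from the law of $\xi$ to $[0,\infty)$.

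| Rule | $\Lambda(\xi)$ |
|---|---|
| Standard deviation (DIDA has $c=1$) | $c\sqrt{\operatorname{Var}\xi}$, with $c>0$ |
| Effective sample size (ESS) | $\inf\{\lambda>0:\mathbb E w^2\le1/\nu\}$, with $0<\nu<1$ |
| Entropy, written $\Lambda_\epsilon$ | $\inf\{\lambda>0:S(\xi,\lambda)\le\epsilon\}$, with $\epsilon>0$ |

At iteration $m$, the algorithm chooses $t_m$ from the past and draws independent samples $y_1,\dots,y_N\sim\mathcal N(x_m,t_mI)$. It obtains $\lambda_m$ by applying $\Lambda$ to the empirical law of the costs, and sets

$$
x_{m+1}=x_m+\eta_m\sum_{i=1}^N w_i(y_i-x_m),\qquad w_i=\frac{e^{-f(y_i)/\lambda_m}}{\sum_j e^{-f(y_j)/\lambda_m}}.\tag{1}
$$

If $\lambda_m=0$, the weights are uniform on the best samples. The usual softmax update has $\eta_m=1$, and DIDA as printed has $\eta_m=\lambda_m/4$.

**Roadmap.** Section 3.1 locates the obstruction to descent. Section 4 states the results, and Section 5 applies them to the first two rules. Proofs are in the appendices.

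### 3.1 Preliminaries: what feedback does to the gradient identity

Let $Z\sim\mathcal N(0,I_d)$ and $Y=x+\sqrt tZ$, and form $w$, $U$ and $S$ from $\xi=f(Y)$. The smoothed objective and the drift at temperature $\lambda$ are

$$
g(x;t,\lambda)=-\lambda\log\mathbb E e^{-f(Y)/\lambda},\qquad v_\lambda(x;t)=\mathbb E[w(Y-x)]=-\frac t\lambda\nabla_xg .
$$

This $g$ differs from that of Yi et al. by a term independent of $x$. Put $\lambda(x)=\Lambda(f(Y))$ and $v(x;t)=v_{\lambda(x)}(x;t)$. The *mean-field iteration*, which is (1) with $N=\infty$, is

$$
x_{m+1}=x_m+\eta_m\,v(x_m;t_m).\tag{2}
$$

**Connection between temperature rules and heat engines.** Since $\partial_\lambda g=S$, the chain rule gives, wherever $\lambda(x)$ is differentiable,

$$
-\frac{\lambda(x)}t\,v(x;t)=\nabla\big[g(x;t,\lambda(x))\big]-S\,\nabla\lambda(x).
$$

The left side is the slope that the algorithm perceives. Suppose the law of the costs moves around a closed loop. The perceived change in height is then $-\oint S\,d\lambda$, the signed area enclosed in the entropy–temperature plane. This vanishes if $\lambda$ or $S$ is constant. Otherwise the algorithm may perceive a net descent although the costs have returned to their original law.

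## 4 Main results

We first classify the rules. We then study convergence at fixed $t$, and finally under annealing.

### 4.1 Assumptions

**Assumption 4.1 (Scale-Free Rule).** We have $\Lambda(a\xi+b)=a\Lambda(\xi)$ for all $a>0$ and $b\ge0$. At every atomless law, $\Lambda$ is positive and is continuous for the Wasserstein distance $W_2$.

The first condition says that a change of units leaves the weights unchanged. No differentiability is required. All three rules above qualify (Lemma A.1).

**Assumption 4.2 (Regular Objective).** The function $f\ge0$ is continuous, tends to infinity at infinity, and has at most polynomial growth. Each level set has Lebesgue measure zero.

The last condition makes $f(Y)$ atomless. It holds for every nonconstant real-analytic function.

### 4.2 Descent or Divergence: The Role of Entropy

**Theorem 4.3 (Dichotomy).** *Under Assumption 4.1, exactly one of the following holds.*

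**(a)** *For some $\epsilon>0$, $\Lambda=\Lambda_\epsilon$ on all atomless laws. In this case the iterates (2) are bounded for every $f$ satisfying Assumption 4.2, every fixed $t>0$, and every fixed $\eta\in(0,2)$.*

**(b)** *There is $c_0>0$, depending only on $\Lambda$, with the following property. For all $d\ge1$ and $0<t_F\le t_0$, there are $a>0$ and a trigonometric polynomial $P\ge1$, minimal at $0$, such that the objective*

$$
f(x)=(1+a\|x\|^2)\,P(e_1\cdot x)\tag{3}
$$

*satisfies*

$$
e_1\cdot v(x;t)\ge c_0\,t/\sqrt{t_0}\qquad\text{for all }x\in\mathbb R^d,\ t\in[t_F,t_0].\tag{4}
$$

*Moreover, given $0<\eta_-\le\eta_+$, there is $N_0$ such that for every $N\ge N_0$, every $x_0$, and all choices $t_m\in[t_F,t_0]$ and $\eta_m\in[\eta_-,\eta_+]$, the iterates (1) satisfy*

$$
\liminf_{m\to\infty}\frac{e_1\cdot x_m}{m}\ge\frac{c_0\eta_-t_F}{2\sqrt{t_0}}\qquad\text{almost surely}.\tag{5}
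$$

By (4), the mean-field iterates diverge for any positive step sizes with infinite sum. Smaller steps, larger batches and a better initial point therefore do not help.

The objective (3) satisfies $f(x)-f(0)\ge a\|x\|^2$ and $\nabla^2f(0)\succeq2aI$. It has a unique global minimizer, is strongly convex near that point, and has sub-Gaussian Gibbs measures. It thus meets both standing assumptions of Yi et al., for suitable constants. The result does not contradict their theorem for preset temperatures. It shows that replacing those temperatures by the sample standard deviation can destroy descent.

### 4.3 Convergence Analysis at a Fixed Smoothing Level

The objective (3) oscillates rapidly. For the rule of DIDA, a milder failure occurs with no oscillation at all.

**Theorem 4.4 (Cycles on a Strongly Convex Objective).** *Let $\Lambda=c\sqrt{\operatorname{Var}}$, and fix $c,t>0$. There is a strongly convex $f:\mathbb R^2\to[0,\infty)$ with Lipschitz gradient such that:*

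1. *The field $v(\cdot;t)$ has exactly one zero, and both eigenvalues of its Jacobian there have positive real part.*
2. *Every nonconstant solution of $\dot x=v(x;t)$ approaches a nonconstant periodic orbit.*
3. *From almost every initial point, the iterates (2) with $t_m=t$ do not converge. This holds for any preset positive steps with $\sum\eta_m=\infty$, and for $\eta_m=\lambda_m/4$.*

On this objective, the softmax update at any fixed temperature is a global contraction. The cycle comes from the optimality gap of Yi et al. The minimizer of $g$ moves with $\lambda$, and $\lambda$ moves with the iterate. In our example the feedback is supplied by a distant, stiff penalty, which affects the variance but receives almost no weight.

The entropy rule avoids both failures. Define

$$
\Phi(x;t)=\max_{\lambda>0}\{g(x;t,\lambda)-\epsilon\lambda\},\qquad F_t(z)=\mathbb E f(z+\sqrt tZ).
$$

**Theorem 4.5 (Descent at Constant Entropy).** *Let $\Lambda=\Lambda_\epsilon$, let $f$ satisfy Assumption 4.2, and fix $t>0$ and $\eta\in(0,2)$.*

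1. *The function $\Phi$ is smooth and tends to infinity at infinity. Moreover, $v=-\frac{t}{\lambda(x)}\nabla\Phi$ and $\nabla^2\Phi\succeq\nabla_x^2g(x;t,\lambda)|_{\lambda=\lambda(x)}$.*
2. *The iterates (2) satisfy*
$$
\Phi(x_{m+1};t)\le\Phi(x_m;t)-\frac{\eta(2-\eta)\lambda(x_{m+1})}{2t}\|v(x_m;t)\|^2.\tag{6}
$$
*They are bounded, and their limit points are critical points of $\Phi$. If $f$ is strongly convex, they converge.*
3. *If $f$ is convex and $\eta=1$, then for every $m\ge1$,*
$$
f(x_m)\le\min\{F_t(z):\|z-x_0\|^2\le2\epsilon tm\}.
$$

By part 1, any lower bound on the curvature of $g$ at the current temperature transfers to $\Phi$. The iteration count in part 3 involves no Lipschitz constant, curvature bound or dimension.

### 4.4 Convergence Analysis under Annealing

**Algorithm Design.** The dichotomy suggests the following form of dual annealing. At step $m$:

1. Set $t_m=\gamma^mt_0$ and draw $N$ samples.
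2. Find $\lambda_m$ by bisection so that $\sum_iw_i\log(Nw_i)=\epsilon$.
3. Set $x_{m+1}=\sum_iw_iy_i$.

The bisection needs no further evaluations of $f$.

**Theorem 4.6 (Self-Tuned Dual Annealing).** *Let $f\ge0$ be convex, with*

$$
\tfrac\alpha2\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac\beta2\|x-x^*\|^2\quad\text{for all }x,
$$

*where $0<\alpha\le\beta$. Let $0<\epsilon\le1$, $K=d\beta/\alpha+1$, $\gamma=1-\epsilon/(2K)$, and let $t_0>0$ satisfy $Kt_0\ge\|x_0-x^*\|^2$. There is a universal constant $C$ such that, if $N\ge CKdM/(\epsilon^2\delta)$, then with probability at least $1-\delta$,*

$$
\|x_m-x^*\|^2\le Kt_0\gamma^m\qquad\text{for all }m\le M.
$$

The theorem covers the algorithm as implemented, with the temperature and the update computed from the same batch. The batch size does not depend on the scale of $f$, and it grows only logarithmically with the inverse target error.

### 4.5 Implications for Diffusion-Style Optimizers

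Diffusion-style optimizers read $v/t$ as the score of a noised Gibbs density. At a fixed temperature this is exact. Under any rule of type (b), $v/t$ can fail to be the score of *any* probability density, because by (4) such a density would increase along every line parallel to $e_1$. The same argument excludes every positive, position-dependent rescaling of $v$.

## 5 Worked Examples

To place a rule in case (b), it suffices to find two atomless laws on which its entropy differs. Let $\xi$ have the Gamma law with shape $k$ and scale $1$, and put $\theta=1/\lambda$. From $\mathbb Ee^{-\theta\xi}=(1+\theta)^{-k}$ we obtain

$$
S=k\Big(\log(1+\theta)-\frac\theta{1+\theta}\Big),\qquad \log\mathbb Ew^2=k\log\frac{(1+\theta)^2}{1+2\theta}.
$$

The standard-deviation rule has $\theta=1/(c\sqrt k)$. The ESS rule sets the second expression equal to $\log(1/\nu)$. For both rules, $\theta\to\infty$ as $k\to0$ and $\theta\to0$ as $k\to\infty$. This gives the following limits.

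| Rule | $S$ as $k\to0$ | $S$ as $k\to\infty$ |
|---|---|---|
| Standard deviation | $0$ | $1/(2c^2)$ |
| ESS | $\log(1/\nu)$ | $\frac12\log(1/\nu)$ |

Both rules are therefore in case (b), for every value of their parameters. In particular, two common measures of weight concentration are not interchangeable. Fixing the perplexity $\exp(-\sum w_i\log w_i)$ gives mean-field descent, while fixing $1/\sum w_i^2$ can give divergence.

## 6 Conclusion and Future Work

A continuous scale-free temperature rule preserves descent exactly when it holds the entropy of the weights constant. The counterexamples are worst-case constructions and do not rank the rules on typical benchmarks.

Three questions remain open. Theorem 4.3(b) allows any floor $t_F>0$, but it does not give one objective for all schedules tending to zero. Theorem 4.4 relies on rare samples, so it need not describe small batches. Theorem 4.5 is a mean-field statement, and our only finite-sample guarantee is for convex objectives.

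# Appendix

## A Notation and Standard Facts

Throughout, $\theta=1/\lambda$, $\mathcal N_x=\mathcal N(x,tI)$, and $q\propto e^{-f/\lambda}\mathcal N_x$ is the weighted sampling law. Thus $S=\mathrm{KL}(q\|\mathcal N_x)$ and $U=\mathbb E_qf$. The variable $\zeta$ is standard normal, and $T$ is an independent uniform variable on $(0,1)$.

For any law $\pi$ for which the terms are finite, direct computation gives

$$
\mathbb E_\pi f+\lambda\,\mathrm{KL}(\pi\|\mathcal N_x)=g+\lambda\,\mathrm{KL}(\pi\|q),\qquad\text{so that}\quad g=U+\lambda S.\tag{7}
$$

Differentiation under the integral gives

$$
\nabla_x^2g=\frac\lambda{t^2}\big(tI-\operatorname{Cov}_q(y)\big),\qquad \partial_\lambda g=S,\qquad \partial_\lambda S=-\frac{\operatorname{Var}_qf}{\lambda^3}.\tag{8}
$$

Suppose a law $p$ has an $\ell$-strongly convex negative log-density. The Brascamp–Lieb and Talagrand inequalities (see Bobkov and Ledoux, 2000) imply

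$$
\operatorname{Cov}_p(y)\preceq I/\ell,\qquad \mathrm{KL}(\pi\|p)\ge\tfrac\ell2\|\mathbb E_\pi y-\mathbb E_py\|^2.\tag{9}
$$

For any laws $\pi,p$ and any event $A$, data processing gives

$$
\pi(A)\log\frac1{p(A)}\le\mathrm{KL}(\pi\|p)+\log2.\tag{10}
$$

**Lemma A.1.** *The three rules of Section 3 satisfy Assumption 4.1. For atomless $\xi$, both $S$ and $\log\mathbb Ew^2$ increase strictly from $0$ to $\infty$ as $\theta$ goes from $0$ to $\infty$.*

*Proof.* The scaling property is immediate, as is the claim for the standard deviation. Let $h(\theta)=\log\mathbb Ee^{-\theta\xi}$. Then $S=\theta h'-h$ and $\log\mathbb Ew^2=h(2\theta)-2h(\theta)$. Both vanish at $0$ and are nondecreasing, and both increase strictly if $\xi$ is nonconstant.

As $\theta\to\infty$, the weighted law concentrates near the essential infimum of $\xi$. For atomless $\xi$, small neighborhoods of that point have arbitrarily small probability, so (10) gives $S\to\infty$. Jensen's inequality gives $\log\mathbb Ew^2\ge S$.

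At fixed $\theta>0$, both quantities are weakly continuous in the law of $\xi$. Evaluating them just above and below the unique root shows that the rules are continuous at atomless laws. ∎

## B Landscape Analysis

### B.1 Proof of Theorem 4.3

The boundedness in (a) is proved in Appendix C.1. It is incompatible with (b), since (3) satisfies Assumption 4.2. We therefore assume that $\Lambda$ is not an entropy rule and prove (b).

Let $\mathcal Q$ be the set of bounded, nonnegative, strictly increasing functions on $(0,1)$. We identify $Q\in\mathcal Q$ with the random variable $Q(T)$. These variables realize exactly the bounded atomless laws on $[0,\infty)$. Write $w_Q$ for the weight at temperature $\Lambda(Q)$. By Assumption 4.1, $w_Q$ is unchanged by shifts and positive multiples of $Q$.

Bounded atomless laws are $W_2$-dense among atomless laws. If $S(Q,\Lambda(Q))$ were constant on $\mathcal Q$, continuity and Lemma A.1 would make $\Lambda$ an entropy rule. So there are $Q_0,Q_1\in\mathcal Q$ with different entropies.

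**Step 1: A cycle with nonzero work.** Define the *work* of a path $s\mapsto Q(s)$ as $\int\mathbb E[w_{Q(s)}\partial_sQ(s)]\,ds$. For $r\in[0,1]$, put

$$
Q_r=(1-r)Q_0+rQ_1,\qquad U(r)=\mathbb E[w_{Q_r}Q_r],\qquad A(r)=\int_0^r\mathbb E[w_{Q_p}(Q_1-Q_0)]\,dp.
$$

The closed polygon $Q_0\to Q_r\to2Q_r\to2Q_0\to Q_0$ has work

$$
A(r)+U(r)-2A(r)-U(0)=U(r)-U(0)-A(r).
$$

Suppose this vanishes for all $r$. Then $U$ is $C^1$ and $U'=A'$. The continuous function $\theta(r)=1/\Lambda(Q_r)$ solves

$$
\frac{\mathbb E[Q_re^{-\theta Q_r}]}{\mathbb Ee^{-\theta Q_r}}=U(r).
$$

The left side is smooth in $(r,\theta)$, and its $\theta$-derivative is minus a positive variance. By the implicit function theorem, $\theta(r)$ is $C^1$. The entropy $S(r)=-\theta U-\log\mathbb Ee^{-\theta Q_r}$ then satisfies

$$
S'=-\theta'U-\theta U'+\theta'U+\theta A'=0.
$$

This contradicts $S(0)\ne S(1)$. Hence some such polygon, suitably oriented, has work $-\omega<0$.

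**Step 2: Spreading the work around the cycle.** Parametrize this polygon as $\tilde Q(s)=b_0(s)Q_0+b_1(s)Q_1$, with $b_0,b_1$ smooth and $1$-periodic. This is possible if the path comes to rest at each corner. Choose a function $b\ge1$ with

$$
b'(s)=-\omega-\mathbb E[w_{\tilde Q(s)}\partial_s\tilde Q(s)].
$$

The right side is continuous and has integral zero over a period, so $b$ is $C^1$ and periodic. Set $Q(s,u)=b(s)+\tilde Q(s)(u)$. Then $1\le Q\le B$ for some $B$, the derivative $\partial_sQ$ is bounded, and

$$
\mathbb E[w_{Q(s,\cdot)}\,\partial_sQ(s,T)]=-\omega\qquad\text{for every }s.\tag{11}
$$

**Step 3: A positive drift that survives perturbation.** Let $\pi$ be the law of a square-integrable pair $(X,\xi)\in\mathbb R\times[0,\infty)$. When $\Lambda(\xi)>0$, put $D(\pi)=\mathbb E[Xw]$, with $w$ taken at temperature $\Lambda(\xi)$. If $\xi$ is atomless, then $D$ is defined on a $W_2$-neighborhood of $\pi$ and is continuous at $\pi$.

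Let $\pi_{s,h}$ be the law of $(\zeta,Q(s+h\zeta,T))$. It depends continuously on $(s,h)$ and has an atomless second marginal. Its inverse temperature $\theta=\theta(s,h)$ is therefore continuous. With $\chi(s,\theta)=\mathbb Ee^{-\theta Q(s,T)}$, Gaussian integration by parts gives

$$
D(\pi_{s,h})=h\,\frac{\mathbb E\,(\partial_s\chi)(s+h\zeta,\theta)}{\mathbb E\,\chi(s+h\zeta,\theta)}.
$$

The fraction is continuous in $(s,h)$ and periodic in $s$. By (11), it equals $\theta\omega>0$ at $h=0$. So there are $c_1,h_0>0$, depending only on $\Lambda$, such that $D(\pi_{s,h})\ge2c_1h$ for all $s$ and all $0\le h\le h_0$.

Put $L=\sqrt{t_0}/h_0$, $h_F=\sqrt{t_F}/L$ and $c_0=c_1h_0$. By compactness of $(\mathbb R/\mathbb Z)\times[h_F,h_0]$, there is $\rho>0$ such that

$$
h\in[h_F,h_0]\ \text{ and }\ W_2(\pi,\pi_{s,h})\le2\rho\quad\Longrightarrow\quad D(\pi)\text{ is defined and }D(\pi)\ge c_1h.\tag{12}
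$$

**Step 4: Replacing the variable $T$ by a fast oscillation.** Let $P_n(s)=Q(s,\{ns\})$, where braces denote the fractional part. We claim that

$$
\sup_{s\in\mathbb R,\ h\in[h_F,h_0]}W_2\big(\operatorname{law}(\zeta,P_n(s+h\zeta)),\,\pi_{s,h}\big)\to0.\tag{13}
$$

By compactness it suffices to consider sequences $(s_n,h_n)\to(s,h)$. For real $\tau$ and integer $k\ne0$,

$$
\big|\mathbb Ee^{i\tau\zeta+2\pi ikn(s_n+h_n\zeta)}\big|=e^{-(\tau+2\pi knh_n)^2/2}\to0.
$$

Hence $(\zeta,\{n(s_n+h_n\zeta)\})$ converges in law to $(\zeta,T)$. Since $Q_0$ and $Q_1$ are monotone, $Q$ is jointly continuous except at countably many values of $u$. The continuous mapping theorem now gives weak convergence in (13). Second moments converge because $Q$ is bounded, which proves the claim.

Fix $n$ so that the supremum in (13) is at most $\rho/4$. The Fejér means of $P_n$ are trigonometric polynomials with values in $[1,B]$, and they converge to $P_n$ in $L^2(\mathbb R/\mathbb Z)$. The density of $s+h\zeta$ modulo $1$ is uniformly bounded for $h\ge h_F$. So for some Fejér mean $\tilde P$, the supremum in (13) with $\tilde P$ in place of $P_n$ is at most $\rho/2$.

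Let $s_0$ minimize $\tilde P$, and set $P(y)=\tilde P(s_0+y/L)$.

**Step 5: Adding quadratic growth.** Define $f$ by (3). Let $\Pi_{x,t}$ be the law of

$$
\Big(Z_1,\ \frac{f(x+\sqrt tZ)}{1+a\|x\|^2}\Big).
$$

Since $2a\|x\|\le\sqrt a\,(1+a\|x\|^2)$, we have for all $x$ and all $t\le t_0$

$$
\left|\frac{1+a\|x+\sqrt tZ\|^2}{1+a\|x\|^2}-1\right|\le\sqrt{at_0}\,\|Z\|+at_0\|Z\|^2.
$$

Choose $a$ so small that the right side has $L^2$ norm at most $\rho/(2B)$. Then, for $t\in[t_F,t_0]$,

$$
W_2(\Pi_{x,t},\pi_{s,h})\le\rho,\qquad\text{where } s=s_0+e_1\cdot x/L,\quad h=\sqrt t/L.
$$

Scale invariance gives $e_1\cdot v(x;t)=\sqrt t\,D(\Pi_{x,t})$. By (12), this is at least $c_1t/L=c_0t/\sqrt{t_0}$. This proves (4).

**Step 6: Finite batches.** The laws $\Pi_{x,t}$ on $\mathbb R^2$ have uniformly bounded sixth moments. For such laws, Theorem 1 of Fournier and Guillin (2015) gives $\mathbb EW_2^2(\hat\Pi,\Pi_{x,t})\le C'N^{-1/2}$. Here $\hat\Pi$ is the empirical law of $N$ samples, and $C'$ depends only on the moment bound.

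Let $E_m$ be the event that $W_2(\hat\Pi,\Pi_{x_m,t_m})\le\rho$ at step $m$. Given the past, it fails with probability $O(N^{-1/2})$. Write $y_i=x_m+\sqrt{t_m}Z^{(i)}$. By (12),

$$
e_1\cdot(x_{m+1}-x_m)\ \ge\ \Delta_m:=\frac{c_0\eta_-t_F}{\sqrt{t_0}}\mathbf 1_{E_m}-\eta_+\sqrt{t_0}\,\max_i|Z^{(i)}_1|\,\mathbf 1_{E_m^c}.
$$

By Cauchy–Schwarz, the last term has conditional mean $O(N^{-1/4}\sqrt{\log N})$, uniformly over the past. For large $N$, the conditional mean of $\Delta_m$ is thus at least $c_0\eta_-t_F/(2\sqrt{t_0})$. Its conditional variance is bounded uniformly in $m$. The strong law for martingale differences gives (5). ∎

### B.2 Proof of Theorem 4.4

By rescaling space we may take $t=1$.

**Step 1: Two uniform bounds.** Let $f\ge0$ be $\frac12$-strongly convex with Lipschitz gradient. For $\theta\ge0$, put

$$
G(x,\theta)=\frac{\mathbb E[\nabla f(Y)e^{-\theta f(Y)}]}{\mathbb Ee^{-\theta f(Y)}},\qquad V(x)=\operatorname{Var}f(Y),\qquad\theta(x)=\frac1{c\sqrt{V(x)}}.
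$$

For $\theta>0$ we have $G=\nabla_xg$, so $v(x)=-\theta(x)G(x,\theta(x))$. By (8) and (9), and directly when $\theta=0$,

$$
D_xG\succeq I/(2+\theta).\tag{14}
$$

Also $\operatorname{Cov}(f(Y),Z_1^2)=\mathbb E\,\partial_{11}f(Y)\ge\frac12$, so Cauchy–Schwarz gives $V\ge\frac18$. Therefore $\theta(x)\le\theta_+:=3/c$.

**Step 2: A base objective whose optimality gap moves with the temperature.** For $0<\sigma\le\frac12$, let

$$
f_0(y)=\sum_{j=1}^2\Big(\frac{a_j}2y_j^2+\sigma(1-\sin y_j)\Big),\qquad(a_1,a_2)=(1,3),
$$

with associated functions $G_0$ and $V_0$. By (14), $G_0(\cdot,\theta)$ has a unique zero $x^*(\theta)$. This zero is smooth in $(\theta,\sigma)$, including at $\theta=0$ and $\sigma=0$.

Put $r_j=1/(1+a_j\theta)$. At $\sigma=0$, the coordinates under $q$ are independent with laws $\mathcal N(r_jx_j,r_j)$. Hence, at $\sigma=0$,

$$
G_{0,j}=a_jr_jx_j,\qquad\partial_\sigma g=\sum_j\big(1-e^{-r_j/2}\sin(r_jx_j)\big).
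$$

Implicit differentiation gives, uniformly for $\theta\in[0,\theta_+]$,

$$
x_j^*(\theta)=\frac\sigma{a_j}e^{-r_j/2}+O(\sigma^2),\qquad\dot x_j^*(\theta)=\frac\sigma2r_j^2e^{-r_j/2}+O(\sigma^2),
$$

where the dot denotes $d/d\theta$.

Let $u=(2,-1)/\sqrt5$ and $H(\theta)=D_xG_0(x^*(\theta),\theta)$. We have $r_1\ge r_2$, the function $r^2e^{-r/2}$ increases on $(0,1]$, and $H(0)=\operatorname{diag}(1,3)+O(\sigma)$. We can therefore fix a small $\sigma$, and then a small $\theta_0\in(0,\theta_+)$, such that for all $\theta\in[0,\theta_+]$,

$$
u\cdot\dot x^*(\theta)>0,\qquad u\cdot H(\theta_0)\dot x^*(\theta_0)<0,\qquad c^2\theta_0^2\,V_0(x^*(\theta))<1.\tag{15}
$$

Write $z_0=x^*(\theta_0)$ and $p(x)=u\cdot(x-z_0)$.

**Step 3: A distant wall.** Let $\varphi$ be the standard normal density. As $R\to\infty$, uniformly for bounded $p$,

$$
I_k(p):=\mathbb E(p+\zeta-R)_+^k=\varphi(R-p)\int_0^\infty s^ke^{-s(R-p)-s^2/2}\,ds=\frac{k!\,\varphi(R-p)}{R^{k+1}}(1+o(1)).
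$$

Define

$$
W_R(y)=I_4(0)^{-1/2}\,(p(y)-R)_+^2,\qquad f_R=f_0+W_R,
$$

with associated functions $G_R$, $V_R$ and $\theta_R$. Step 1 applies to $f_R$. Locally uniformly in $x$, the function $\mu_R(x)=\mathbb EW_R(Y)^2$ satisfies

$$
\mu_R(x)=e^{Rp(x)-p(x)^2/2}(1+o(1)),\qquad\nabla\mu_R(x)=R(1+o(1))\,\mu_R(x)\,u.\tag{16}
$$

The coefficient of the wall is $e^{R^2/4+O(\log R)}$, while Gaussian moments restricted to $\{p(Y)>R\}$ are at most $e^{-R^2/2+O(R)}$. Hence, for each fixed $k$ and locally uniformly in $x$,

$$
\mathbb E\big[(1+\|Z\|)^k\,(W_R(Y)+\|\nabla W_R(Y)\|)\big]\to0.\tag{17}
$$

We draw three conclusions.

(i) $V_R-V_0-\mu_R\to0$ in $C^1$ on compact sets. This difference equals $2\operatorname{Cov}(f_0,W_R)-(\mathbb EW_R)^2$. Differentiating the Gaussian density only adds factors of $Z$, so (17) applies.

(ii) $G_R\to G_0$ uniformly for bounded $x$ and $\theta\in[0,\theta_+]$. This follows from (17) and the inequality $0\le1-e^{-\theta W_R}\le\theta_+W_R$.

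(iii) $G_R\to G_0$ in $C^1$ near $(z_0,\theta_0)$. To see this, write $G=-\theta^{-1}\mathbb E[Ze^{-\theta f}]/\mathbb Ee^{-\theta f}$. Its first derivatives involve only expectations of polynomials in $Z$ times $e^{-\theta f}$ or $fe^{-\theta f}$. These two factors are uniformly bounded for $\theta\ge\theta_0/2$, and $f_R(Y)=f_0(Y)$ outside an event of vanishing probability.

**Step 4: Locating the zeros.** By (14) and (ii),

$$
x\cdot G_R(x,\theta)\ge\frac{\|x\|^2}{2+\theta_+}-C'\|x\|,
$$

with $C'$ independent of $\theta\le\theta_+$ and of large $R$. So $x\cdot v(x)<0$ outside a fixed disk.

Let $x_R$ be any zero of $v$ for the objective $f_R$. By (ii), every limit point of $(x_R,\theta_R(x_R))$ as $R\to\infty$ has the form $(x^*(\bar\theta),\bar\theta)$. By (15), $p(x^*(\bar\theta))$ has the sign of $\bar\theta-\theta_0$. Along the corresponding subsequence:

- If $\bar\theta>\theta_0$, then $\mu_R(x_R)\to\infty$ by (16). Then (i) forces $\bar\theta=0$, a contradiction.
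- If $\bar\theta<\theta_0$, then $\mu_R(x_R)\to0$. Then (i) and (15) give $\bar\theta=c^{-1}V_0(x^*(\bar\theta))^{-1/2}>\theta_0$, a contradiction.

Hence $x_R\to z_0$, $\theta_R(x_R)\to\theta_0$, and $\mu_R(x_R)\to(c\theta_0)^{-2}-V_0(z_0)>0$.

**Step 5: Every zero repels.** We have $\nabla\theta_R=-\frac12c^2\theta_R^3\nabla V_R$. By (16) and (i), $\nabla\theta_R(x_R)=-R(k_0u+o(1))$ for a constant $k_0>0$.

The Jacobian of $x\mapsto G_R(x,\theta_R(x))$ at $x_R$ is $J_R=H_R+b_R\nabla\theta_R^\top$, where $H_R=D_xG_R$ and $b_R=\partial_\theta G_R$. By (iii), $H_R\to H:=H(\theta_0)$ and $b_R\to-H\dot x^*(\theta_0)$. Thus

$$
\operatorname{tr}J_R=R\big(k_0\,u\cdot H\dot x^*(\theta_0)+o(1)\big),
$$

$$
\det J_R=\det H_R\,\big(1+\nabla\theta_R\cdot H_R^{-1}b_R\big)=R\big(k_0\det H\ \,u\cdot\dot x^*(\theta_0)+o(1)\big).
$$

By (15), $Dv(x_R)=-\theta_R(x_R)J_R$ has positive trace and positive determinant for large $R$. The zeros $x_R$ were arbitrary, so we can fix $R$ for which this holds at every zero. Set $f=f_R$.

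**Step 6: Dynamics.** Each zero has index $+1$, and $v$ points inward on large circles. So there is exactly one zero $\bar x$, which proves part 1. A nonconstant forward orbit is bounded, and its limit set cannot contain the repelling point $\bar x$. The Poincaré–Bendixson theorem gives part 2.

For part 3, note that $\sum\eta_m=\infty$ in both cases, since $\lambda_m\ge1/\theta_+$. A convergent sequence of iterates must therefore converge to $\bar x$. Let $J=Dv(\bar x)$, and choose $\Sigma\succ0$ with $J^\top\Sigma+\Sigma J=I$. On a punctured neighborhood of $\bar x$ we have $(x-\bar x)^\top\Sigma v(x)>0$. Every positive step taken there increases the $\Sigma$-distance to $\bar x$. So convergence requires $x_m=\bar x$ for some $m$.

Each update map is real-analytic, because Gaussian convolutions are analytic in $x$ and $\mathbb Ee^{-\theta f(Y)}$ is jointly analytic for $\theta>0$. Its Jacobian determinant at $\bar x$ is $\det(I+\eta J)\ne0$, so the determinant is nonzero almost everywhere. Preimages of null sets are therefore null. The initial points that ever reach $\bar x$ thus form a null set. ∎

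## C Convergence Analysis

**Lemma C.1 (Three-Point Inequality).** *Let $f$ be convex and satisfy Assumption 4.2. For all $x,z$ and all $\lambda>0$, the point $x^+=x+v_\lambda(x;t)$ satisfies $f(x^+)\le U$ and*

$$
\|x^+-z\|^2\le\|x-z\|^2-2tS-\frac{2t}\lambda\big(U-F_t(z)\big).\tag{18}
$$

*Proof.* The point $x^+$ is the mean of $q$, so the first claim is Jensen's inequality. Taking $\pi=\mathcal N_z$ in (7) gives

$$
F_t(z)+\frac\lambda{2t}\|x-z\|^2=U+\lambda S+\lambda\,\mathrm{KL}(\mathcal N_z\|q).
$$

By (9), the last divergence is at least $\|x^+-z\|^2/(2t)$. ∎

### C.1 Proof of Theorem 4.5

**Step 1: The potential.** By (8) and Lemma A.1, $g-\epsilon\lambda$ is strictly concave in $\lambda$. Its maximizer is the unique root of $S=\epsilon$, namely $\lambda(x)$. This root is smooth in $x$ by the implicit function theorem, and (7) gives $\Phi=U$. Differentiating, and using $\nabla\lambda=-\nabla_xS/\partial_\lambda S$, we obtain

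$$
\nabla\Phi=\nabla_xg,\qquad\nabla^2\Phi=\nabla_x^2g+\frac{\nabla_xS\,\nabla_xS^\top}{-\partial_\lambda S}\succeq\nabla_x^2g.
$$

For each $B>0$ the set $A=\{f\le B\}$ is bounded, so $\mathcal N_x(A)\to0$ as $\|x\|\to\infty$. By (10), $q(A)\to0$ as well. Hence $\liminf\Phi\ge B$, which proves part 1.

**Step 2: Descent.** Let $q$ be the weighted law at $x$. Put $x'=x+\eta v$ and $\lambda'=\lambda(x')$. Since $q$ has mean $x+v$,

$$
\mathrm{KL}(q\|\mathcal N_{x'})=\epsilon+\frac{\mathbb E_q[\|y-x'\|^2-\|y-x\|^2]}{2t}=\epsilon-\frac{\eta(2-\eta)}{2t}\|v\|^2.
$$

Applying (7) at $(x',\lambda')$ with $\pi=q$ gives

$$
\Phi(x';t)=g(x';t,\lambda')-\epsilon\lambda'\le\mathbb E_qf+\lambda'\big(\mathrm{KL}(q\|\mathcal N_{x'})-\epsilon\big).
$$

This is (6). The iterates stay in a compact sublevel set of $\Phi$, on which $\lambda$ is bounded away from zero. So $\sum_m\|v(x_m;t)\|^2<\infty$, and all limit points are critical.

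If $f$ is strongly convex, then $\nabla^2\Phi\succ0$ by (8), (9) and part 1. The critical point is then unique, and the iterates converge to it.

**Step 3: Convex objectives.** Let $\|z-x_0\|^2\le2\epsilon tm$. If $\Phi(x_j;t)>F_t(z)$ for all $j<m$, then summing (18) gives $\|x_m-z\|^2<0$, which is impossible. So $\Phi(x_j;t)\le F_t(z)$ for some $j<m$. By Lemma C.1 and (6),

$$
f(x_m)\le\Phi(x_{m-1};t)\le\Phi(x_j;t)\le F_t(z).\qquad∎
$$

### C.2 Proof of Theorem 4.6

Fix $x$ and $t$ with $\|x-x^*\|^2\le Kt$. We show that, with probability at least $1-\delta/M$, the next iterate is within squared distance $\gamma Kt$ of $x^*$. Induction and a union bound then finish the proof.

Write $\xi=f(Y)$, and let $w_\theta$ and $S(\theta)$ be the population weight and entropy. Let $\mathbb E_N$ denote the batch average. Define $\theta_1<\theta_2$ by $S(\theta_1)=\epsilon/2$ and $S(\theta_2)=2\epsilon$.

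**Step 1: Entropy controls the moments of the weights.** Theorem 1 of Chen (2023) states that $s\mapsto s^{-1}\log\mathbb Ee^{sF(Z)}$ is convex on $\mathbb R$ whenever $F$ is convex and has all exponential moments. Approximate $f$ from below by nonnegative Lipschitz convex functions and pass to the limit. This shows that $\psi(\theta)=-\theta^{-1}\log\mathbb Ee^{-\theta\xi}$ is convex on $(0,\infty)$. Since $\psi'=-S/\theta^2$, we obtain for $0<\theta\le\theta_2$

$$
\log\mathbb Ew_\theta^6=6\theta\big(\psi(\theta)-\psi(6\theta)\big)\le30\,S(\theta)\le60.\tag{19}
$$

**Step 2: Uniform estimation.** Let $T'$ be the distribution function of $\xi$ evaluated at $\xi$. It is uniform on $(0,1)$. As $w_\theta$ decreases with $\xi$, we have $w_\theta^6\,T'\le\mathbb Ew_\theta^6$. Thus $w_\theta\le e^{10}(T')^{-1/6}$ for all $\theta\le\theta_2$. Cauchy–Schwarz gives $\mathbb E[Z_j^2(T')^{-1/3}]\le3$.

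The functions $w_\theta$ are exponentials of elements of the two-dimensional space spanned by $1$ and $\xi$. So $\{w_\theta\}$ and $\{Z_jw_\theta\}$ are VC-subgraph classes of universally bounded index. Any such class with envelope $\bar h$ satisfies

$$
\mathbb E\sup_h|(\mathbb E_N-\mathbb E)h|^2\le C'\,\mathbb E\bar h^2/N
$$

(van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). By (19), the variance of $w_\theta\log w_\theta$ is also universally bounded.

Set $\rho=\epsilon/(24\sqrt K)$. By Markov's inequality, the following bounds all hold except with probability $C''d/(N\rho^2)$:

$$
\sup_{\theta\le\theta_2}|\mathbb E_Nw_\theta-1|\le\rho,\qquad\sup_{\theta\le\theta_2}\|(\mathbb E_N-\mathbb E)[Zw_\theta]\|\le\rho,
$$

$$
\max_{i=1,2}\big|(\mathbb E_N-\mathbb E)[w_{\theta_i}\log w_{\theta_i}]\big|\le\rho.
$$

For a large enough universal $C$, this failure probability is at most $\delta/M$. Assume from now on that the bounds hold.

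**Step 3: The empirical temperature and step.** The empirical entropy is

$$
\hat S(\theta)=\frac{\mathbb E_N[w_\theta\log w_\theta]}{\mathbb E_Nw_\theta}-\log\mathbb E_Nw_\theta.
$$

At $\theta_1$ and $\theta_2$ it differs from $S$ by at most $8\rho\le\epsilon/3$. By monotonicity, the root $\hat\theta$ of $\hat S=\epsilon$ lies in $(\theta_1,\theta_2)$.

Let $x^+=x+\sqrt t\,\mathbb E[Zw_\theta]\big|_{\theta=\hat\theta}$ be the population update at this temperature. By (9) for the standard Gaussian, $\|\mathbb E[Zw_\theta]\|\le\sqrt{2S(\theta)}\le2$ for $\theta\le\theta_2$. The actual update $\hat x^+$ therefore satisfies

$$
\|\hat x^+-x^+\|\le\frac{\rho+2\rho}{1-\rho}\sqrt t\le6\rho\sqrt t=\frac{\epsilon\sqrt t}{4\sqrt K}.
$$

**Step 4: Contraction.** Apply Lemma C.1 at $\hat\theta$ with $z=x^*$. If $U\ge F_t(x^*)$, then (18) and $S(\hat\theta)\ge\epsilon/2$ give $\|x^+-x^*\|^2\le(K-\epsilon)t$. Otherwise,

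$$
\tfrac\alpha2\|x^+-x^*\|^2\le f(x^+)-f(x^*)\le F_t(x^*)-f(x^*)\le\tfrac\beta2td.
$$

This gives the same bound, since $d\beta/\alpha\le K-\epsilon$. Finally, $\sqrt{K-\epsilon/2}-\sqrt{K-\epsilon}\ge\epsilon/(4\sqrt K)$, so

$$
\|\hat x^+-x^*\|^2\le(K-\epsilon/2)\,t=\gamma Kt.\qquad∎
$$
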